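# Locating the Order Barrier: Minimax Off-Policy Evaluation for Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of off-policy evaluation (OPE) depends on the horizon $T$ in tabular confounded POMDPs. For a history-dependent target policy and $n$ episodes, Kuang et al. (2025) state a bound of order $T^{1.5}(|\mathcal O||\mathcal A|)^{T/2}/\sqrt n$. They replace $T^{1.5}$ by $T$ under bounded concentrability and ask for the minimax rate. Under their rank condition alone, we construct an estimator with error of order

$$T\sqrt{\frac{\min\{T,\;C_O+D\}}{n}} .$$

Here $1/C_O$ is the smallest emission probability, and $D\le T$ is the cumulative squared discrepancy between the target and behavior policies. The bound holds up to a polynomial in a condition number $\kappa$, once $n$ exceeds a polynomial in $T$ and $\kappa$. For bounded $\kappa$ we prove a matching lower bound in $T$, $C_O$, $D$ and $n$, with no logarithmic gap. For memoryless policies the term $C_O$ disappears. We also show that bounded concentrability does not give a linear rate: the error can be of order $T^{1.5}/\sqrt n$ even when every cumulative importance ratio is at most $4$.

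## 1 Introduction

Logged decisions are often based on information that the log does not contain. A physician, for instance, responds to a patient's condition, while the record holds only noisy measurements of it. Confounded Partially Observable Markov Decision Processes (POMDPs) describe this situation. The behavior policy sees a hidden state, and the policy to be evaluated sees only the observable history.

Proxy variables identify the policy value in this model (Tennenholtz et al., 2020), but the statistical cost is less well understood. In tabular MDPs the error can be as small as $T/\sqrt n$ (Yin and Wang, 2020). For confounded POMDPs, Kuang et al. (2025, Theorem 2) state a bound with leading term

$$C_{\pi^b}^{1/2}\,C_P\,(|\mathcal O||\mathcal A|)^{T/2}\;\frac{T^{1.5}}{\sqrt n}. \tag{1}$$

Here $C_{\pi^b}$ bounds the second moment of the cumulative importance ratio, and $C_P$ is a conditioning constant. Every history must be well represented in the data, which requires exponentially many episodes. Their Theorem 3 replaces $C_{\pi^b}^{1/2}T^{1.5}$ by $C_W^{1/2}T$, where $C_W$ is a uniform bound on a density ratio.

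This leaves three questions.

**Q1:** *What is the true cost of history dependence?* **Q2:** *What is the minimax dependence on $T$, and when is it linear?* **Q3:** *Do concentrability coefficients decide between $T$ and $T^{1.5}$?*

Our answers are as follows. First, we remove the exponential factor, the coverage condition and the visitation condition from (1) (Theorem 2). Second, and mainly, we improve $T^{1.5}$ to $T\sqrt{\min\{T,C_O+D\}}$ with an estimator that has no tuning parameters (Theorem 3). Third, we show that this rate is optimal throughout the range from $T$ to $T^{1.5}$, and that the additive term $C_O$ is the cost of history dependence (Theorem 4). Last, bounded $C_{\pi^b}$ and $C_W$ do not suffice for a linear rate. When the target policy keeps every hidden state plausible, however, coverage enters only through $\sqrt{\log C_{\pi^b}}$ (Corollary 1).

Our condition number $\kappa$ is computed from the same matrix as $C_P$, with rows weighted by their probabilities. Some such weighting is necessary: Proposition 1 shows that (1) cannot hold with an absolute implied constant.

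## 2 Related Work

**OPE in confounded POMDPs.** Tennenholtz et al. (2020) extended the proxy identification of Miao et al. (2018) to POMDPs. Nair and Jiang (2021) connected it to spectral learning (Jaeger, 2000; Hsu et al., 2012) and to the eigenvalue method of Kuroki and Pearl (2014). Our identification formula rearranges these ideas. Shi et al. (2022) and Bennett and Kallus (2024) developed bridge-function estimators. Miao et al. (2022) and Hong et al. (2024) obtained bounds polynomial in the horizon under function approximation, so polynomial dependence is not new in itself. Our contribution is the exact rate.

For unconfounded POMDPs with a known behavior policy, Zhang and Jiang (2025) obtain an error of order $T^2\sqrt{\log|\mathcal M|/n}$ for a model class $\mathcal M$. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent logging, which is a different sampling model.

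**OPE in MDPs.** Summing conditional variances over time is central to Yin and Wang (2020). Combining a model with a sample average goes back to doubly robust OPE (Jiang and Li, 2016), and Farajtabar et al. (2018) choose the control variate by minimizing an estimated variance. The control variate in our proof uses eligibility traces (Sutton, 1988) whose decay is tied to the distance between the policies, as in Harutyunyan et al. (2016). It also uses the splitting technique of Nummelin (1978) and a future-dependent value function in the sense of Uehara et al. (2023).

## 3 Preliminaries

**POMDP Setup.** The spaces $\mathcal S,\mathcal O,\mathcal A$ are finite, and $(O_0,S_1)$ has an arbitrary law on $\mathcal O\times\mathcal S$. At step $t\le T$ an observation $O_t\sim\mathcal T_t(\cdot\mid S_t)$ is emitted, an action $A_t$ is chosen, and $(R_t,S_{t+1})\sim P_t(\cdot\mid S_t,A_t)$ with $|R_t|\le1$. Given its arguments, each draw is independent of all earlier ones. The emission matrix is $\mathbf O_t(o,s)=\mathcal T_t(o\mid s)$. At time $T+1$ there is a single state and a single observation, so $\mathbf O_{T+1}=1$.

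**Off-policy Evaluation under Unmeasured Confounding.** We observe $n$ independent copies of $(O_0,(O_t,A_t,R_t)_{t\le T})$, generated by an unknown behavior policy $\pi^b_t(a\mid S_t)$. With $H_t=(O_1,A_1,\dots,O_t,A_t)$, the known target policy is $\pi_t(a\mid O_t,H_{t-1})$. It is *memoryless* if it ignores $H_{t-1}$. The estimand is $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$.

We replace each logged reward by an independent random sign with that mean. This preserves $\mathcal V(\pi)$, so we may assume $R_t\in\{\pm1\}$.

**Notations.** $\mathbb E$ and $\mathbb P$ refer to the behavior law, and $\mathbb E_n$ is the sample mean. Put $Y_t=(O_t,A_t,R_t)$, with generic value $y=(o,a,r)\in\mathcal Y$, and $G(y_{1:T})=T^{-1}\sum_tr_t$. The norm $\|\cdot\|$ is the Euclidean norm of all entries. For the constant $\kappa\ge2$ introduced below, $a\lesssim b$ means $a\le\kappa^cb$ with an absolute constant $c$. The symbol $\mathrm O(\cdot)$ hides absolute constants only. We write $\ell=\log(2T/\delta)$.

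## 4 Methods

### 4.1 Identification

Let $\mathbf p_t$ be the conditional law of $O_t$ given $(O_0,H_{t-1},A_t)$, written as a column vector.

**Assumption 1** (Invertibility). *We have $|\mathcal S|=|\mathcal O|=d$. For some $\kappa\ge2$ and all $t,a$,*

$$\Sigma_{t,a}:=\mathbb E\big[1\{A_t=a\}\,\mathbf p_t\mathbf p_t^\top\big]\succeq\kappa^{-1}I .$$

This is Assumption 1 of Kuang et al. (2025) with a constant attached. They require the emission matrix to have rank $|\mathcal S|$, and $\mathbf P_{a}=\mathbb P(O_t\mid O_0,H_{t-1},A_t=a)$ to have rank $|\mathcal O|$. Since $\mathbf P_a$ factors through $S_t$, this forces $|\mathcal S|=|\mathcal O|$. Moreover, $\Sigma_{t,a}$ is the Gram matrix of $\mathbf P_a$ with each row weighted by its probability. Their assumption therefore implies ours for some finite $\kappa$.

Set $Z_1=O_0$ and $Z_t=(O_{t-1},A_{t-1})$ for $t\ge2$. Define matrices of joint probabilities, with columns indexed by $Z_t$, and the associated operators:

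$$M_t=\mathbb P(O_t,Z_t),\qquad N_t(y)=\mathbb P(O_{t+1},Y_t=y,Z_t),$$

$$B_0^*=\mathbb P(O_1),\qquad B_t^*(y)=N_t(y)M_t^\dagger . \tag{2}$$

For any array $B=(B_0,\dots,B_T)$ of this shape, let $J_{t,a}$ be the $d\times d$ matrix whose row $o$ is $\sum_r\mathbf 1^\top B_t(o,a,r)$. Put

$$\bar B_t(o,a,r)=\sum_{o'}J_{t,a}^{-1}(o,o')B_t(o',a,r),\qquad p_B(y_{1:T})=B_T(y_T)\cdots B_1(y_1)B_0,$$

$$F(B)=\sum_{y_{1:T}}G(y_{1:T})\Big(\prod_t\pi_t(a_t\mid o_t,h_{t-1})\Big)\bar B_T(y_T)\cdots\bar B_1(y_1)B_0 .$$

**Theorem 1.** *Under Assumption 1, $p_{B^*}$ is the behavior law of $Y_{1:T}$, and $\mathcal V(\pi)=T\,F(B^*)$.*

### 4.2 Estimation via Control Variates

Let $\widehat B$ be given by (2) with empirical frequencies. Each $\widehat B_t$ uses three consecutive steps, so the plug-in estimate discards the information in long stretches of an episode. We recover it with a control variate.

**Correcting the plug-in estimate.** For $\psi:\mathcal Y^T\to\mathbb R$, let $L(B,\psi)=\sum p_B\psi$ and $\Phi(B,\psi)=F(B)-L(B,\psi)$. Define

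$$\widehat{\mathcal V}_\psi=T\big\{F(\widehat B)+\mathbb E_n\psi-L(\widehat B,\psi)\big\}. \tag{3}$$

We clip the result to $[-T,T]$ and return $0$ if a required inverse does not exist.

**Choosing the control variate.** Let $\mathcal U_0=\mathbb R^d$. For $t\ge1$, let

$$\mathcal U_t=\Big\{\dot B_t:\ \sum_{a,r}\mathbf 1^\top\dot B_t(o,a,r)=0\text{ for every }o\Big\}.$$

Write $\nabla_t\Phi$ for the gradient in $B_t$, projected orthogonally onto $\mathcal U_t$. We minimize

$$\mathcal R(B,\psi)=\sum_{y_{1:T}}|p_B|\,\psi^2+\sum_{t=0}^T\|\nabla_t\Phi(B,\psi)\|^2+\frac{\|\psi\|_\infty^2}{T}, \tag{4}$$

which is convex and coercive in $\psi$.

> **Algorithm 1** Tabular OPE with a learned control variate
>
> 1. Split the episodes into two halves.
> 2. Compute $\widetilde B$ from the first half by (2).
> 3. Let $\widehat\psi$ be the least-norm minimizer of $\mathcal R(\widetilde B,\cdot)$.
> 4. Output $\widehat{\mathcal V}(\pi)=\widehat{\mathcal V}_{\widehat\psi}$, computed by (3) on the second half.

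## 5 Theoretical Results

We begin with the uncorrected estimator.

**Theorem 2.** *Under Assumption 1, for every history-dependent $\pi$ and every $n$, with probability at least $1-\delta$,*

$$|\widehat{\mathcal V}_0-\mathcal V(\pi)|\lesssim T^{1.5}\sqrt{\frac{\log(2/\delta)}n}+\frac{T^3\ell}{n}.$$

To go below $T^{1.5}$, define

$$C_O=\max_{t,o,s}\frac1{\mathcal T_t(o\mid s)}\in[1,\infty],\qquad D=\sum_{t=1}^T\mathbb E^\pi\Big[\max_{s,o,a}\big|\pi_t(a\mid o,H_{t-1})-\pi^b_t(a\mid s)\big|^2\Big].$$

For a memoryless policy, also define

$$\pi_t^\circ(a\mid s)=\sum_o\mathcal T_t(o\mid s)\pi_t(a\mid o),\qquad D^\circ=\sum_{t=1}^T\max_{s,a}|\pi^\circ_t(a\mid s)-\pi^b_t(a\mid s)|^2\le D .$$

**Lemma 1.** *Under Assumption 1 there is a $\psi$ with $\mathcal R(B^*,\psi)\lesssim C_O+D$. If $\pi$ is memoryless, there is one with $\mathcal R(B^*,\psi)\lesssim1+D^\circ$.*

This lemma is the main step. We write the target policy as a mixture of the behavior policy and a residual policy, whose weight is of the order of the discrepancy. While the first component acts, the logged episode can be followed as it is. Proxies have to be inverted only for the residual component. The resulting noise splits into forward and backward martingales, so the discrepancies add in squares.

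**Theorem 3** (Main upper bound). *There is an absolute constant $c$ such that, under Assumption 1 and for $n\ge\kappa^cT^5\ell^2$, Algorithm 1 satisfies the following with probability at least $1-\delta$.*

*(a) For a history-dependent policy,*

$$|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\lesssim T\sqrt{\frac{\min\{T,\,C_O+D\}\log(2/\delta)}{n}} .$$

*(b) For a memoryless policy,*

$$|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\lesssim T\sqrt{\frac{\min\{T,\,1+D^\circ\}\log(2/\delta)}{n}} .$$

For bounded $C_O$, the rate is thus linear even if the policies differ by $T^{-1/2}$ at every step and arbitrarily at a bounded number of steps.

Let $W_t=\prod_{j\le t}\pi_j(A_j\mid O_j,H_{j-1})/\pi^b_j(A_j\mid S_j)$ and $C_{\pi^b}=\max_t\mathbb EW_t^2$.

**Corollary 1.** *If $\mathbb P^\pi(S_t=s\mid H_{t-1})\ge\gamma$ almost surely for all $t,s$, then $D\le C_O\log(C_{\pi^b})/(2\gamma)$. If $\pi$ is memoryless and $\mathbb P^\pi(S_t=s)\ge\gamma$ for all $t,s$, then $D^\circ\le\log(C_{\pi^b})/(2\gamma)$, and the error in Theorem 3(b) is*

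$$\lesssim T\sqrt{(1+\gamma^{-1}\log C_{\pi^b})\log(2/\delta)/n}.$$

We turn to lower bounds. Fix a target policy. We call an error $\varepsilon$ *unavoidable* on a pair of models if every estimator errs by at least $\varepsilon$, with probability at least $1/3$, in one of the two.

**Theorem 4** (Matching lower bound). *There are absolute constants $\kappa_0,c_0>0$ with the following property. Let $T\ge8$, $n\ge T^3$, $\bar D\ge1$ and $\bar C\ge8$. Each statement below holds for some target policy and some pair of models satisfying Assumption 1 with $\kappa=\kappa_0$.*

*(a) The policy is memoryless, $C_O\le3$, $D\le\bar D$, and the error $c_0T\sqrt{\min\{T,\bar D\}/n}$ is unavoidable.*

*(b) We have $d=|\mathcal A|=3$, $C_O\le\bar C$, $D\le1$, and the error $c_0T\sqrt{\min\{T,\bar C\}/n}$ is unavoidable. Moreover, $W_t\le4$ on every trajectory and every history has positive probability. The population conditions in Assumptions 1–3 of Kuang et al. (2025) hold with $C_{\pi^b},C_W\le4$ and $C_P\le\sqrt{\kappa_0}$.*

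Fix $\kappa\ge\kappa_0$ and $\delta=1/4$, and take $n$ as in Theorem 3. Theorems 3 and 4 then give the minimax errors up to constant factors.

| Target policy | Class | Minimax error |
|---|---|---|
| History-dependent | $C_O\le\bar C,\ D\le\bar D$ | $T\sqrt{\min\{T,\bar C+\bar D\}/n}$ |
| Memoryless | $D^\circ\le\bar D$ | $T\sqrt{\min\{T,\bar D\}/n}$ |
| History-dependent | $C_{\pi^b},C_W\le4$ | $T^{1.5}/\sqrt n$ |

The last row shows that Theorem 3(a) of Kuang et al. cannot be turned into a linear rate by removing its exponential factor. The variance inequality behind that theorem, their Lemma 1, also fails for noisy observations. Take one action, a constant uniform state $S\in\{\pm1\}$, $R_t=S$, and $O_t\in\{\pm1\}$ with mean $S/2$. Their value bridge at time $t+1$ is $2(T-t)O_{t+1}$, with conditional variance $3(T-t)^2$. These variances sum to order $T^3$, while the return has variance $T^2$.

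Finally, a polynomial dependence on $\kappa$ cannot be avoided, even when $C_P$ is bounded.

**Proposition 1.** *Let $\eta\in(0,1/2]$ and $n\ge1/\eta$. There are a target policy and two models with $T=1$, $d=|\mathcal A|=2$, $\kappa=\mathrm O(1/\eta)$ and $C_P,C_{\pi^b},C_W=\mathrm O(1)$ on which the error $c_0/\sqrt{n\eta}$ is unavoidable, for an absolute $c_0>0$.*

## 6 Conclusion

In well-conditioned confounded POMDPs, the minimax error moves from $T/\sqrt n$ to $T^{1.5}/\sqrt n$ as $C_O+D$ grows from a constant to $T$. We have not optimized the exponent of $\kappa$ or the sample-size threshold in Theorem 3. The results are statistical: program (4) has exponentially many variables, and an efficient implementation remains open.

# Appendix

Section A proves Theorem 1. Section B derives the upper bounds from Lemma 1, which is proved in Section C. Section D contains the lower bounds, and Section E states the standard inequalities we use. Throughout, $\mathcal F_t=\sigma(O_0,S_{1:t},Y_{1:t-1})$, $\nu_t(s)=\mathbb P(S_t=s)$ and $\Pi_{t,a}=\operatorname{diag}_s\pi^b_t(a\mid s)$.

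## A Proof of Theorem 1

Let $K_t=\mathbb P(S_t,Z_t)$, so that $M_t=\mathbf O_tK_t$.

**Lemma 2.** *Under Assumption 1,*

$$d|\mathcal A|\le\kappa,\qquad\sigma_{\min}(\mathbf O_t)\ge\kappa^{-1/2},\qquad\mathbb P(S_t=s,A_t=a)\ge\kappa^{-1}.$$

*The matrices $K_t$ and $M_t$ have full row rank, and $\|K_t^\dagger\|,\|M_t^\dagger\|\lesssim1$.*

*Conversely, let $|\mathcal S|=|\mathcal O|=d\le3$ and $|\mathcal A|\le3$. Assumption 1 holds with an absolute $\kappa$ if the following are bounded below by a positive absolute constant:*

- *$\sigma_{\min}(K_1)$, all $\sigma_{\min}(\mathbf O_t)$, and all $\mathbb P(S_t=s,A_t=a)$;*
- *for each $t<T$, the smallest singular value of a matrix formed by some $d$ of the next-state distributions at step $t$.*

*Proof.* The first claim follows from $\sum_a\operatorname{tr}\Sigma_{t,a}\le1$. Put $X=(O_0,H_{t-1})$. For $f\in\mathbb R^d$ and $g=\mathbf O_t^\top f$, Jensen's inequality gives

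$$\frac{\|f\|^2}\kappa\le f^\top\Sigma_{t,a}f=\mathbb E\big[1\{A_t=a\}\,\mathbb E[g(S_t)\mid X,A_t]^2\big]\le\sum_s\mathbb P(S_t=s,A_t=a)g(s)^2. \tag{5}$$

The right side is at most $\|g\|^2$, which bounds $\sigma_{\min}(\mathbf O_t)$. In particular, every $g$ arises from some $f$, and $\|g\|_\infty\le\|f\|$. Taking $g$ to be an indicator gives the third claim, so $\pi_t^b\ge1/\kappa$.

Now take $g=k/\pi^b_t(a\mid\cdot)$ for $k\in\mathbb R^d$. Then $\mathbb E[g(S_t)\mid X,A_t=a]=\mathbb E[k(S_t)\mid X]/\mathbb P(A_t=a\mid X)$, and (5) yields

$$\mathbb E\big[\mathbb E[k(S_t)\mid X]^2\big]\ge\|k\|_\infty^2/\kappa^2 .$$

For $t=1$ this gives $\|K_1^\top k\|_1\ge\|k\|_\infty/\kappa^2$. For $t\ge2$ it gives $\|k'\|_\infty\ge\|k\|_\infty/\kappa$, where $k'(s,a)=\mathbb E[k(S_t)\mid S_{t-1}=s,A_{t-1}=a]$. Since

$$(K_t^\top k)(o,a)=\sum_s\mathbf O_{t-1}(o,s)\,\mathbb P(S_{t-1}=s,A_{t-1}=a)\,k'(s,a), \tag{6}$$

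we obtain $\|K_t^\top k\|\ge\kappa^{-5/2}\|k\|_\infty$. The claims about $K_t$ and $M_t$ follow.

For the converse, (6) bounds $\|K_t^\top k\|/\|k\|$ from below. Conditioning on $Z_t$ in place of $X$ and using Jensen's inequality gives $f^\top\Sigma_{t,a}f\ge\|K_t^\top\Pi_{t,a}\mathbf O_t^\top f\|^2$. $\square$

*Proof of Theorem 1.* Define the latent operators

$$\bar b_t(y)_{s's}=\mathcal T_t(o\mid s)P_t(r,s'\mid s,a),\qquad b_t(y)=\bar b_t(y)\Pi_{t,a}.$$

The Markov property gives $N_t(y)=\mathbf O_{t+1}b_t(y)K_t$. Since $M_tM_t^\dagger=I$,

$$B_t^*(y)=\mathbf O_{t+1}b_t(y)\mathbf O_t^{-1},\qquad N_t(y)=B_t^*(y)M_t,\qquad J_{t,a}=\mathbf O_t\Pi_{t,a}\mathbf O_t^{-1}. \tag{7}$$

Hence $J_{t,a}^{-1}\mathbf O_t\Pi_{t,a}=\mathbf O_t$, which gives $\bar B^*_t(y)=\mathbf O_{t+1}\bar b_t(y)\mathbf O_t^{-1}$. As $B_0^*=\mathbf O_1\nu_1$, the emission matrices cancel in both products. What remains are the laws of $Y_{1:T}$ under $\pi^b$ and under $\pi$. $\square$

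## B Proof of Theorems 2 and 3

### B.1 Stability of the functionals

**Lemma 3.** *Let $\epsilon=\max_t\|B_t-B_t^*\|\le\kappa^{-c}/T$ for a large absolute $c$. For every $\psi$ and $t$, with $m_\psi=1+\|\psi\|_\infty$,*

$$\|p_B-p_{B^*}\|_1\lesssim T\epsilon,\qquad\|\nabla_t\Phi(B^*,\psi)\|\lesssim m_\psi,\qquad\|\nabla_t\Phi(B,\psi)-\nabla_t\Phi(B^*,\psi)\|\lesssim m_\psi T\epsilon .$$

*The remainder in the first-order Taylor expansion of $\Phi(\cdot,\psi)$ from $B^*$ to $B$ is $\lesssim m_\psi T^2\epsilon^2$.*

*Proof.* Insert the true matrices $\mathbf O_t\mathbf O_t^{-1}$ between consecutive factors. Then $L$ and $F$ both take the form

$$\sum_{y_{1:T}}f(y_{1:T})\,k_T(y_{1:T})\cdots k_1(y_1)k_0,\qquad f\in\{\psi,G\},$$

where $k_t$ depends on $B$ only through $B_t$. Put $|k_t|_*=\max_{y_{1:t-1},s}\sum_{y_t,s'}|k_t(y_{1:t})_{s's}|$ and $|k_0|_*=\|k_0\|_1$. Summing backwards from $t=T$ bounds the absolute value of the expression by $\|f\|_\infty\prod_t|k_t|_*$.

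At $B^*$ each $k_t$ is a probability kernel, so $|k_t|_*=1$. By (7), $\|J_{t,a}^{-1}\|\lesssim1$. The first two derivatives of $B_t\mapsto k_t$ are therefore $\lesssim1$ within distance $\kappa^{-c}$ of $B_t^*$.

It follows that $|k_t|_*\le1+1/T$ on the segment from $B^*$ to $B$, and any product of these norms over distinct times is at most $4$. On this segment, each first derivative in one block and each second derivative in a pair of blocks is thus $\lesssim\|f\|_\infty$. All claims follow from Taylor's theorem, the first by taking $f=\operatorname{sign}(p_B-p_{B^*})$. $\square$

### B.2 A fixed control variate

**Lemma 4.** *Fix $\psi$, and let $n\ge\kappa^cT^2\ell$ for a large absolute $c$. With probability at least $1-\delta$, we have $\max_t\|\widehat B_t-B_t^*\|\lesssim\sqrt{\ell/n}$ and*

$$\frac{|\widehat{\mathcal V}_\psi-\mathcal V(\pi)|}T\lesssim\sqrt{\frac{\mathcal R(B^*,\psi)\log(2/\delta)}n}+\frac{m_\psi T^2\ell}n .$$

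*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all frequencies in (2) have error $\lesssim\sqrt{\ell/n}$. On this event $\widehat M_t$ has full row rank and $\|\widehat M_t^\dagger-M_t^\dagger\|\lesssim\sqrt{\ell/n}$. Also,

$$\widehat B_t(y)-B_t^*(y)=\big(\widehat N_t(y)-B_t^*(y)\widehat M_t\big)\widehat M_t^\dagger .$$

This gives the first claim. It also gives $\|\widehat B_t-B^*_t-\mathbb E_n\chi_t\|\lesssim\ell/n$, where, with $e$ denoting coordinate vectors,

$$\chi_0=e_{O_1}-B_0^*,\qquad\chi_t(y)=\big(1\{Y_t=y\}e_{O_{t+1}}-B_t^*(y)e_{O_t}\big)e_{Z_t}^\top M_t^\dagger .$$

The sum $\sum_{a,r}\mathbf 1^\top\widehat N_t(o,a,r)$ is row $o$ of $\widehat M_t$. So $\sum_aJ_{t,a}=I$ at both $\widehat B$ and $B^*$, and therefore $\widehat B_t-B_t^*\in\mathcal U_t$.

Before clipping, the error divided by $T$ equals $(\mathbb E_n-\mathbb E)\psi+\Phi(\widehat B,\psi)-\Phi(B^*,\psi)$. By Lemma 3, up to a remainder $\lesssim m_\psi T^2\ell/n$, this equals

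$$\mathbb E_n\Big[\psi-\mathbb E\psi+\sum_{t=0}^T\langle\nabla_t\Phi(B^*,\psi),\chi_t\rangle\Big].$$

We have $\mathbb E\chi_0=0$, and (7) gives $\mathbb E[\chi_t\mid\mathcal F_t]=0$ for $t\ge1$. Moreover, $\chi_t$ is $\mathcal F_j$-measurable for $j\ge t+2$. Thus terms of the same parity are uncorrelated. Since $\|\chi_t\|\lesssim1$, the variable in brackets has mean zero, variance $\lesssim\mathcal R(B^*,\psi)$ and absolute value $\lesssim m_\psi T$. Bernstein's inequality completes the proof. $\square$

### B.3 Completing the proofs

*Proof of Theorem 2.* Lemma 3 gives $\mathcal R(B^*,0)\lesssim T$. For $n\ge\kappa^cT^2\ell$, apply Lemma 4. For smaller $n$, the error is at most $2T\lesssim T^3\ell/n$. $\square$

*Proof of Theorem 3.* Let $\Gamma=\min\{T,C_O+D\}$ in case (a), and $\Gamma=\min\{T,1+D^\circ\}$ in case (b). By Lemma 1 and $\mathcal R(B^*,0)\lesssim T$, we have $\min_\psi\mathcal R(B^*,\psi)\lesssim\Gamma$.

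With probability at least $1-\delta/2$, $\epsilon=\max_t\|\widetilde B_t-B_t^*\|\lesssim\sqrt{\ell/n}$. By Lemma 3, simultaneously for all $\psi$,

$$\Big|\sum(|p_{\widetilde B}|-p_{B^*})\psi^2\Big|+\sum_t\|\nabla_t\Phi(\widetilde B,\psi)-\nabla_t\Phi(B^*,\psi)\|^2\lesssim(T^2\epsilon+T^4\epsilon^2)\frac{1+\|\psi\|_\infty^2}T .$$

For our $n$, the left side is at most $(1+\|\psi\|_\infty^2)/T$. Hence $1+\mathcal R(\widetilde B,\psi)$ and $1+\mathcal R(B^*,\psi)$ are within a factor $5$ of each other for every $\psi$. It follows that $\mathcal R(B^*,\widehat\psi)\lesssim\Gamma$, and so $m_{\widehat\psi}\lesssim\sqrt{T\Gamma}$.

Apply Lemma 4 to the second half, conditionally on the first and with $\delta/2$ in place of $\delta$. The error is

$$\lesssim T\sqrt\Gamma\Big(\sqrt{\log(2/\delta)/n}+T^{5/2}\ell/n\Big),$$

and $T^{5/2}\ell/n\le n^{-1/2}$. $\square$

*Proof of Corollary 1.* Jensen's inequality gives

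$$\sum_t\mathbb E^\pi\,\mathrm{KL}\big(\pi_t(\cdot\mid O_t,H_{t-1})\,\|\,\pi_t^b(\cdot\mid S_t)\big)=\mathbb E^\pi\log W_T\le\log\mathbb EW_T^2\le\log C_{\pi^b}.$$

In the first case, each pair $(s,o)$ has probability at least $\gamma/C_O$ given $H_{t-1}$. In the second case, convexity of KL lets us replace $\pi_t$ by $\pi_t^\circ$, and each state has probability at least $\gamma$. Pinsker's inequality gives both claims. $\square$

## C Proof of Lemma 1

In the general case, let $\varpi=\pi$ and $C=C_O$, which we may assume finite. In the memoryless case, let $\varpi=\pi^\circ$ and $C=1$. Write the policy as $\varpi_t(a\mid x,s,o)$, with $x\in\mathcal Y^{t-1}$. Below, $x$ is a summation index and need not equal the logged history. Define

$$\alpha_t(x,s)=\mathbb P^\varpi(Y_{1:t-1}=x,S_t=s),\qquad\Delta_t(x)=\max_{s,o,a}|\varpi_t(a\mid x,s,o)-\pi^b_t(a\mid s)|.$$

Let $\bar\Delta_t=\mathbb E^\varpi\Delta_t$ and $D_\varpi=\sum_t\mathbb E^\varpi\Delta_t^2$. Then $D_\varpi$ equals $D$ or $D^\circ$, and $\sum_t\bar\Delta_t^2\le D_\varpi$.

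For all $(x,s)$, define $v_{T+1}=G$ and

$$v_t(x,s)=\sum_{y,s'}\varpi_t(a\mid x,s,o)\,\bar b_t(y)_{s's}\,v_{t+1}(xy,s').$$

Under $\varpi$, the process $v_t(Y_{1:t-1},S_t)$ is a martingale bounded by $1$. So the numbers $\sigma_t^2=\mathbb E^\varpi(v_{t+1}-v_t)^2$ satisfy $\sum_t\sigma_t^2\le1$.

For $t\ge1$, fix a unit direction $\dot B_t\in\mathcal U_t$, and let $\partial_t$ denote the derivative at $B^*$ in that direction. Put $\dot b(y)=\mathbf O_{t+1}^{-1}\dot B_t(y)\mathbf O_t$ and $\dot J_a=\partial_tJ_{t,a}$. Both have norm $\lesssim1$. The definition of $\mathcal U_t$ gives

$$\sum_a\dot J_a=0,\qquad\sum_{a,r,s'}\dot b(o,a,r)_{s's}=0\quad\text{for all }o,s. \tag{8}$$

We will show that $\partial_tF$ and $\partial_tL$ are both close to

$$\Lambda_t=\sum_{x,s,y,s'}\alpha_t(x,s)\,\dot b(y)_{s's}\,v_{t+1}(xy,s').$$

### C.1 The derivative of $F$

Let $E(y)_{s's}=\dot b(y)_{s's}-(\dot J_a\mathbf O_t)(o,s)P_t(r,s'\mid s,a)$. Differentiating the inverse in $\bar B_t$ gives

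$$\partial_tF=\sum_{x,s,y,s'}\alpha_t(x,s)\,v_{t+1}(xy,s')\sum_{o'}\pi_t(a\mid o,x)\,J_{t,a}^{-1}(o,o')\,E(o',a,r)_{s's}. \tag{9}$$

In the memoryless case, (9) is first obtained with the $\alpha$ and $v$ of $\pi$. Those of $\pi^\circ$ give the same sum. Indeed, the two policies induce the same kernels for states, actions and rewards, and $v_{t+1}(xy,s')$ depends on $xy$ only through its rewards.

In the general case, (7) gives

$$\big|\pi_t(a\mid o,x)J_{t,a}^{-1}(o,o')-1\{o=o'\}\big|=\Big|\sum_s\mathbf O_t(o,s)\Big(\frac{\pi_t(a\mid o,x)}{\pi^b_t(a\mid s)}-1\Big)\mathbf O_t^{-1}(s,o')\Big|\lesssim\Delta_t(x).$$

In the memoryless case, $v_{t+1}$ does not depend on $o$. We sum over $o$ first and use

$$\Big|\sum_o\pi_t(a\mid o)J_{t,a}^{-1}(o,o')-1\Big|=\Big|\sum_s\Big(\frac{\pi_t^\circ(a\mid s)}{\pi^b_t(a\mid s)}-1\Big)\mathbf O_t^{-1}(s,o')\Big|\lesssim\bar\Delta_t .$$

In both cases, up to an error $\lesssim\bar\Delta_t$, (9) equals

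$$\Lambda_t-\sum_{x,s,o,a}\alpha_t(x,s)\,(\dot J_a\mathbf O_t)(o,s)\,Q_t(x,s,o,a),$$

where $Q_t=\sum_{r,s'}P_t(r,s'\mid s,a)v_{t+1}(xy,s')$. By (8) we may replace $Q_t$ by $Q_t-v_t(x,s)$. Since $1\le\kappa\pi_t^b\le\kappa(\varpi_t+\Delta_t)$, the last sum is in absolute value

$$\lesssim\bar\Delta_t+\sum_{x,s,o,a}\alpha_t(x,s)\,\varpi_t(a\mid x,s,o)\,|Q_t-v_t| .$$

Jensen's inequality gives $\sum_{x,s,o,a}\alpha_t\,\mathcal T_t(o\mid s)\,\varpi_t\,(Q_t-v_t)^2\le\sigma_t^2$. By Cauchy–Schwarz, the displayed sum is at most $\sqrt{dC_O}\,\sigma_t$. In the memoryless case its terms do not depend on $o$, so it is at most $d\sigma_t$. Therefore

$$|\partial_tF-\Lambda_t|\lesssim\bar\Delta_t+\sqrt C\,\sigma_t . \tag{10}$$

### C.2 Construction of the control variate

**Splitting the target policy.** Set

$$\eta_t(x)=\min\{1,\kappa(\Delta_t(x)+\bar\Delta_t)\},\qquad\lambda_t=1-\eta_t,\qquad\bar\eta_t=\mathbb E^\varpi\eta_t .$$

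Using $\pi_t^b\ge1/\kappa$ and $\bar\eta_t\le\min\{1,2\kappa\bar\Delta_t\}$, we get

$$\lambda_t(x)\pi^b_t(a\mid s)\le\varpi_t(a\mid x,s,o),\qquad\min_x\eta_t(x)\ge\bar\eta_t/2,\qquad\sum_t\mathbb E^\varpi\eta_t^2\le4\kappa^2D_\varpi . \tag{11}$$

The residual kernel

$$m_t(x,y)_{s's}=\{\varpi_t(a\mid x,s,o)-\lambda_t(x)\pi^b_t(a\mid s)\}\,\bar b_t(y)_{s's}$$

is therefore nonnegative, and its sum over $(y,s')$ is $\eta_t(x)$. Put $\mu_{t+1}(xy,s')=\sum_s\alpha_t(x,s)m_t(x,y)_{s's}$. This measure has mass $\bar\eta_t$, and

$$\alpha_{t+1}(xy,s')=\lambda_t(x)\sum_s\alpha_t(x,s)b_t(y)_{s's}+\mu_{t+1}(xy,s'). \tag{12}$$

**Observable returns.** Define $u_t$ and $\tilde v_t$ by

$$\mathbb E[u_t(x,O_t)\mid S_t=s]=\sum_{y,s'}m_t(x,y)_{s's}v_{t+1}(xy,s'),\qquad\mathbb E[\tilde v_t(x,O_t)\mid S_t=s]=v_t(x,s).$$

By Lemma 2 these functions exist, with $|u_t(x,\cdot)|\le\kappa\eta_t(x)$ and $|\tilde v_t|\le\kappa$. Define functions of $Y_{t:T}$ by

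$$\Psi_{T+1}(x)=G(x),\qquad\Psi_t(x)=u_t(x,O_t)+\lambda_t(x)\Psi_{t+1}(xY_t).$$

Backward induction gives $|\Psi_t(x)|\le\kappa$ and $\mathbb E[\Psi_t(x)\mid\mathcal F_t]=v_t(x,S_t)$.

**The control variate.** Let $q_t(s,z)=K_t^\dagger(z,s)$. Then $|q_t|\lesssim1$ and

$$\mathbb E[q_t(s,Z_t)1\{S_t=s'\}]=1\{s=s'\}. \tag{13}$$

Define

$$\xi_t(s)=\sum_x\mu_t(x,s)\{\Psi_t(x)-\tilde v_t(x,O_t)\},\qquad\psi=\Psi_1(\emptyset)+\sum_{t=2}^T\sum_sq_t(s,Z_t)\,\xi_t(s). \tag{14}$$

The function $\psi$ depends only on $Y_{1:T}$. We have $\mathbb E[\xi_t(s)\mid\mathcal F_t]=0$ and $\sum_s|\xi_t(s)|\le2\kappa\bar\eta_{t-1}$. By Cauchy–Schwarz,

$$\|\psi\|_\infty^2/T\lesssim1+D_\varpi . \tag{15}$$

**Traces.** Let $c_1=1$. For $t\ge2$, let $c_t(x)$ be any $\mathcal F_t$-measurable variables with $\mathbb E[c_t(x)1\{S_t=s\}]=\mu_t(x,s)$. Define their trace by

$$w_1=1,\qquad w_{t+1}(xy)=\lambda_t(x)w_t(x)1\{Y_t=y\}+c_{t+1}(xy).$$

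Induction and (12) give

$$\mathbb E[w_t(x)1\{S_t=s\}]=\alpha_t(x,s). \tag{16}$$

Suppose that $f_j(x)=g_j(x)+\lambda_j(x)f_{j+1}(xY_j)$ for all $j$. A second induction gives

$$\sum_{j\le t}\sum_xc_j(x)f_j(x)=\sum_{j\le t}\sum_xw_j(x)g_j(x)+\sum_xw_t(x)\lambda_t(x)f_{t+1}(xY_t). \tag{17}$$

### C.3 The derivative of $L$

Since $L$ is linear in $B_t$,

$$\partial_tL=\sum_{s,y,s'}\dot b(y)_{s's}\;\mathbb E\big[1\{S_t=s\}\,\psi(Y_{1:t-1},y,Y'_{t+1:T})\big],$$

where $Y'$ is an independent behavior trajectory started from state $s'$ at time $t+1$. The summands of (14) with index $j>t$ contribute zero, because each $\xi_j$ has mean zero given the state at time $j$ and everything before it.

For the remaining terms, use (17) with $f_j=\Psi_j$, $g_j(x)=u_j(x,O_j)$ and $c_j(x)=\sum_s\mu_j(x,s)q_j(s,Z_j)$. This choice of $c_j$ is allowed by (13). The remaining terms then equal

$$\sum_xw_t(x)\lambda_t(x)\Psi_{t+1}(xy)+\text{a function of }(Y_{1:t-1},o).$$

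By (8), the second part contributes zero. By (16), the first part gives

$$\partial_tL=\sum_{x,s,y,s'}\alpha_t(x,s)\lambda_t(x)\,\dot b(y)_{s's}\,v_{t+1}(xy,s').$$

Hence $|\partial_tL-\Lambda_t|\lesssim\bar\eta_t\lesssim\bar\Delta_t$. Also $\nabla_0\Phi(B^*,\psi)=0$, because $\mathbb E[\psi\mid S_1=s]=v_1(\emptyset,s)$. Together with (10), this yields

$$\sum_{t=0}^T\|\nabla_t\Phi(B^*,\psi)\|^2\lesssim\sum_t(\bar\Delta_t^2+C\sigma_t^2)\le D_\varpi+C . \tag{18}$$

### C.4 Bounding $\mathbb E\psi^2$

Now take $c_t(x)=\mu_t(x,S_t)/\nu_t(S_t)\ge0$ for $t\ge2$, and let $w_t\ge0$ be the trace of this sequence. By (11),

$$\sum_{x'} w_{t+1}(x')\le(1-\bar\eta_t/2)\sum_xw_t(x)+\kappa\bar\eta_t .$$

So $\sum_xw_t(x)\le2\kappa$ on every trajectory. Write $\psi=v_1(\emptyset,S_1)+I_1+I_2+I_3$, where

$$I_1=\sum_{t=1}^T\sum_xc_t(x)\{\Psi_t(x)-v_t(x,S_t)\},\qquad I_2=\sum_{t=2}^T\sum_xc_t(x)\{v_t(x,S_t)-\tilde v_t(x,O_t)\},$$

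$$I_3=\sum_{t=2}^T\sum_s\Big\{q_t(s,Z_t)-\frac{1\{S_t=s\}}{\nu_t(s)}\Big\}\xi_t(s).$$

**Bounding $I_1$.** Apply (17) to $f_t(x)=\Psi_t(x)-v_t(x,S_t)$, for which $f_{T+1}=0$. This gives $I_1=\sum_t\sum_xw_t(x)g_t(x)$, with

$$g_t(x)=\lambda_t(x)\{v_{t+1}(xY_t,S_{t+1})-v_t(x,S_t)\}+\{u_t(x,O_t)-\eta_t(x)v_t(x,S_t)\}.$$

Each $g_t(x)$ is $\mathcal F_{t+1}$-measurable and has mean zero given $\mathcal F_t$. Orthogonality, Cauchy–Schwarz and (16) give

$$\mathbb EI_1^2\le2\kappa\sum_t\sum_{x,s}\alpha_t(x,s)\,\mathbb E[g_t(x)^2\mid S_t=s].$$

Since $\lambda_t^2\pi_t^b\le\varpi_t$, the first part of $g_t$ has $\alpha_t$-weighted second moment at most $\sigma_t^2$. The second part is at most $2\kappa\eta_t(x)$ in absolute value. Thus $\mathbb EI_1^2\lesssim1+D_\varpi$.

**Bounding $I_2$.** Its terms are martingale differences of size $\lesssim\bar\eta_{t-1}$. Hence $\mathbb EI_2^2\lesssim D_\varpi$.

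**Bounding $I_3$.** Let $\mathcal G_t=\sigma(S_j,Y_j:j\ge t)$. The variable $\xi_t(s)$ is $\mathcal G_t$-measurable. By the Markov property and (13),

$$\mathbb E[q_t(s,Z_t)\mid\mathcal G_t]=1\{S_t=s\}/\nu_t(s).$$

So term $t$ of $I_3$ has mean zero given $\mathcal G_t$, and it is $\mathcal G_{t-1}$-measurable. The terms are therefore orthogonal. Each has size $\lesssim\bar\eta_{t-1}$, so $\mathbb EI_3^2\lesssim D_\varpi$.

Thus $\mathbb E\psi^2\lesssim1+D_\varpi$. Combined with (15) and (18), this gives $\mathcal R(B^*,\psi)\lesssim C+D_\varpi$. $\square$

## D Proof of Theorem 4 and Proposition 1

In Sections D.1 and D.2 we compare the parameter values $0$ and $\theta=c_1/\sqrt{nm}$. Here $m\le T$ is specified in each construction, and $c_1$ is a small absolute constant. In particular, $m\theta\le1/2$. By Lemma 6, it suffices to show that one episode has divergence $\mathrm O(m\theta^2)$ and to bound the gap between the two values from below.

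### D.1 Theorem 4(a)

**The models.** Let $m=\min\{\lfloor\bar D\rfloor,\lfloor T/2\rfloor\}$, $\mathcal S=\mathcal O=\{\pm1\}$ and $\mathcal A=\{0,1\}$. The initial state and the behavior policy are uniform. Each observation equals the state with probability $4/7$, and $O_0$ is a further such observation of $S_1$.

- For $t\le m$, the reward is zero. Action $1$ redraws the state uniformly. Action $0$ sets it to $+1$ with probability $\theta$ and otherwise keeps it.
- For $t>m$, the state is constant and $R_t=S_t$.

The target policy plays $0$ up to time $m$ and is uniform afterwards. Then $C_O=7/3$ and $D=m/4$. Under the behavior policy every state has probability at least $1/4$, so Lemma 2 gives an absolute $\kappa$.

**Value gap.** The gap is $(T-m)\{1-(1-\theta)^m\}\ge Tm\theta/4$, which is of order $T\sqrt{m/n}$.

**Divergence.** Condition on the actions, whose law does not depend on $\theta$. The redraws cut the times $1,\dots,m+1$ into independent runs. Reveal the last state of each run. Given this information, the rest of the episode has a law that does not depend on $\theta$.

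A run of length $j$ has $j'\le j+1$ observations. Under parameter $0$, each of its outcomes has probability at least $\frac12(3/7)^{j'}$. Under parameter $\theta$, its law is a mixture of the null law and a second law of weight at most $j\theta$. The second law gives each outcome probability at most $(4/7)^{j'}$. So the likelihood ratio is within $2j\theta(4/3)^{j+1}$ of $1$.

The expected number of runs of length $j$ is at most $(m+1)2^{1-j}$. Therefore

$$\mathrm{KL}\le\sum_{j\ge1}(m+1)2^{1-j}\cdot4j^2\theta^2(16/9)^{j+1}=\mathrm O(m\theta^2).\qquad\square$$

### D.2 Theorem 4(b)

We build a rare event whose probability depends on $\theta$ under the target policy. Under the behavior policy, weak confounding cancels this dependence exactly.

**The models.** Let $\mathcal S=\mathcal O=\mathcal A=\{1,2,3\}$ and

$$m=\lfloor T/4\rfloor,\qquad\rho=1/\min\{\bar C,T\}\le1/8,\qquad g=T\theta,\qquad\omega=(1,-1,0).$$

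Since $n\ge T^3$ and $m\ge T/8$, we have $g\le\rho$ for $c_1\le1/3$.

Let $z_i$ be the distribution with mass $\rho$ at $i$ and $(1-\rho)/2$ elsewhere. Let $u_i$ have mass $1/2$ at $i$ and $1/4$ elsewhere. Put $(\beta_1,\beta_2,\beta_3)=(z_2,u_1,u_2)$. A *readout* reports the state with probability $1-2\rho$, and each other value with probability $\rho$.

The state $S_1$ is uniform, and $O_0$ is a readout of it. Unless stated otherwise, emissions are readouts, the behavior policy is uniform and rewards are zero.

- At odd steps $t<2m$, action $i$ draws the next state from $\beta_i^\theta=\beta_i+g\beta_i(1)\omega$.
- At even steps $t\le2m$, states $1,2,3$ emit from $(z_3+gu_1)/(1+g)$, $u_1$ and $u_2$ respectively. The behavior policy is $\pi^b_t(a\mid s)=\frac13(1+\omega_a1\{s=2\}/T)$. The next state has law $u_a$ from states $1$ and $2$, and law $z_1+\theta\omega_au_a(1)\omega$ from state $3$.
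- At step $2m+1$, the next state equals the action.
- From step $2m+2$ on, the state is constant and $R_t=1\{S_t=1\}$.

Let $N$ count the $j\le m$ with $(A_{2j-1},O_{2j},A_{2j},O_{2j+1})=(1,3,1,1)$. At step $2m+1$, the target policy plays $1$ if $N>k$ and plays $2$ otherwise. The threshold $k$ is fixed below. At all other steps the target policy is uniform.

**The constants.** We have $C_O=1/\rho$, $D=m/(9T^2)+4/9\le1$ and $W_t\le3(1-1/T)^{-m}\le4$.

The two emission matrices have absolute determinants $(1-3\rho)^2$ and $(1-4\rho)/(16(1+g))$. The triples $(\beta^\theta_i)_i$ and $(u_a)_a$ have absolute determinants $(1+g)(1-2\rho)/16$ and $1/16$. Under the behavior policy, every state has probability at least $1/64$ at every step. Lemma 2 therefore gives an absolute $\kappa$.

**Divergence.** Under the behavior policy, the rounds $(A_{2j-1},O_{2j},A_{2j},S_{2j+1})$, $j\le m$, are i.i.d. Call their law $P_\theta$. Given these rounds, the law of the observed episode does not depend on $\theta$. Summing over $S_{2j}$ gives

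$$9(P_\theta-P_0)(i,o,a,s')=\theta\omega_a\big\{\beta_i(3)u_2(o)u_a(1)\omega_{s'}-\beta_i(1)u_1(o)u_a(s')\big\}. \tag{19}$$

This vanishes when $(i,o,s')=(1,3,1)$, because $\beta_1(3)=\beta_1(1)$ and $u_2(3)=u_1(3)$.

Every other cell has $P_0$-probability bounded below by an absolute constant. To see this, use the path through state $2$ if $i\ne1$. If $i=1$ and $o\ne3$, use state $1$. If $i=1$, $o=3$ and $s'\ne1$, use state $3$. Hence $\chi^2(P_\theta\|P_0)=\mathrm O(\theta^2)$, and an episode has divergence $\mathrm O(m\theta^2)$.

**Value gap.** Under the target policy the actions in a round are uniform, so the second term in (19) is absent. Thus $N\sim\mathrm{Bin}(m,p_\theta)$, where

$$p_0\le\frac{3\rho+\rho}9\le\rho,\qquad p_\theta-p_0=\frac{\theta(1-\rho)(1-3\rho)}{144}\in\Big[\frac\theta{300},\frac\theta{144}\Big].$$

Let $k$ be a mode of $\mathrm{Bin}(m-1,p_0)$. By Chebyshev's inequality and $m\rho\ge1/8$, its mass is at least

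$$\frac{3/4}{4\sqrt{m\rho}+1}\ge\frac1{10\sqrt{m\rho}} .$$

For $p\in[p_0,p_\theta]$, the mass at $k$ is at least half as large, since $\{(1-p)/(1-p_0)\}^m\ge1/2$. Also,

$$\frac{d}{dp}\Pr(\mathrm{Bin}(m,p)>k)=m\Pr(\mathrm{Bin}(m-1,p)=k).$$

The value equals $(T-2m-1)\Pr(N>k)$. The gap is therefore at least

$$\frac T4\cdot\frac\theta{300}\cdot\frac m{20\sqrt{m\rho}}=\frac{c_1T}{24000\sqrt{n\rho}} .$$

**The assumptions of Kuang et al.** All emission and behavior probabilities are positive, so every history has positive probability. The inequality $\mathbf P_a^\top\mathbf P_a\succeq\Sigma_{t,a}$ gives $C_P\le\sqrt\kappa$. The bound $W_t\le4$ gives $C_{\pi^b}\le4$. The ratio that defines $C_W$ is $\mathbb E[W_t\mid S_t,H_t]$, which is also at most $4$.

Their Assumption 3 further requires a weight bridge. This is a function of $(A_t,H_{t-1},O_0)$ with a prescribed conditional mean given $(S_t,A_t,H_{t-1})$. It exists if every matrix $\mathbb P(O_0,H_{t-1}=h,S_t)$ is invertible.

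To ensure this, replace each state transition matrix $P$ by $(1-\varepsilon)P+\varepsilon I$. These matrices are invertible for all but finitely many $\varepsilon$. Each $\mathbb P(O_0,H_{t-1}=h,S_t)$ is then a product of invertible matrices. The bounds on $C_O$, $D$ and $W_t$ do not change. For fixed $n$ and $T$, the values, the matrices $\Sigma_{t,a}$ and the total variation distance between the samples are continuous in $\varepsilon$. For small $\varepsilon$ that distance is below $1/3$, and Lemma 6 still applies. $\square$

### D.3 Proposition 1

Let $\mathcal S=\mathcal O=\{\pm1\}$ and $\mathcal A=\{0,1\}$. The target policy plays $1$. Let $\mathbb P(O_0=1)=\eta$, $\mathbb E[S_1\mid O_0=1]=1/2$ and $\mathbb E[S_1\mid O_0=-1]=0$. For $x\in[1,5/4]$ and rewards in $\{\pm1\}$, set

$$\mathbb E[O_1\mid s]=\frac s{2x},\qquad\pi^b(1\mid s)=\frac{2+xs}4,\qquad\mathbb E[R_1\mid s,a]=\frac{axs}{8+4xs}.$$

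Given $O_0=-1$, the variables $1,O_1,R_1,O_1R_1$, each multiplied by $1\{A_1=1\}$, have means $\frac12,\frac18,0,\frac1{32}$. With $1\{A_1=0\}$, the means are $\frac12,-\frac18,0,0$. So the conditional law of the data does not depend on $x$.

Given $O_0=1$, the cell probabilities are bounded below and Lipschitz in $x$. The divergence between the models $x$ and $1$ is therefore $\mathrm O(\eta(x-1)^2)$.

The value is $x(\eta-x)/(16-4x^2)$, and its derivative is at most $-1/8$. Apply Lemma 6 with $x-1=c_1/\sqrt{n\eta}$.

It remains to check the constants. The matrices $\mathbf P_a$ do not depend on $\eta$, and they are invertible and continuous in $x$. Hence $C_P=\mathrm O(1)$ and $\kappa=\mathrm O(1/\eta)$. Finally, $W_1\le16/3$, and the weight bridge exists because $\mathbb P(O_0,S_1)$ is invertible. $\square$

## E Additional Lemmas

**Lemma 5** (Hoeffding and Bernstein). *Let $X_1,\dots,X_n$ be i.i.d. with mean zero, variance at most $v$ and $|X_i|\le b$. Each of the following holds with probability at least $1-\delta$:*

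$$|\mathbb E_nX|\le b\sqrt{\frac{2\log(2/\delta)}n},\qquad|\mathbb E_nX|\le\sqrt{\frac{2v\log(2/\delta)}n}+\frac{2b\log(2/\delta)}{3n}.$$

**Lemma 6** (Pinsker and Le Cam; see Tsybakov, 2009, Chapter 2). *We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. Suppose two models have values differing by at least $2\varepsilon$, and their samples are at total variation distance at most $\tau$. Then every estimator errs by at least $\varepsilon$, with probability at least $(1-\tau)/2$, in one of the two. If one episode has divergence at most $1/(8n)$, one may take $\tau=1/4$.*
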